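# Positive Definiteness of Geodesic Kernel Matrices on Random Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the bandwidths at which the matrix $\exp(-\lambda\,\mathrm{dist}(X_i,X_j)^q)$, formed from $n$ random points on a Riemannian manifold, is likely to be positive definite. Feragen and Hauberg posed this question as a COLT open problem. For the Gaussian kernel ($q=2$) in dimension $d$, the threshold is $\lambda\asymp n^{1/d}$: with high probability, the matrix is positive definite for all $\lambda\ge Cn^{1/d}$ and has a negative eigenvalue for all $\lambda\le cn^{1/d}$. Under mild conditions on the sampling density, this holds on every closed real-analytic manifold and on every non-flat symmetric space. The proof identifies the quadratic form of the geodesic kernel with a squared distance in a reproducing kernel Hilbert space, up to a small relative error and an exponentially small absolute error. For $1<q<2$, the threshold on closed analytic manifolds is $\lambda\asymp\log n$. Finally, analyticity cannot be dropped: there is a smooth metric whose Gaussian matrix remains indefinite up to $\lambda\asymp n^{2/d}/\log^2 n$.

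## 1 Introduction

Many kinds of data lie on curved spaces, including directions, rotations, subspaces, shapes and covariance matrices. The simplest way to apply a kernel method to such data is to insert the geodesic distance into an exponential kernel, giving $\exp(-\lambda\,\mathrm{dist}(x,y)^q)$. Support vector machines, Gaussian processes and kernel tests all rely on the resulting matrix having no negative eigenvalue.

The theory of these kernels is largely negative. By a theorem of Schoenberg (1938), the kernel is positive definite for all $\lambda$ exactly when $\mathrm{dist}^q$ has negative type. For $q=2$ this requires a flat space (Jayasumana et al., 2013; Feragen et al., 2015). The Gaussian kernel fails at every single bandwidth on spheres (Gneiting, 2013), on spaces containing an isometric circle (Da Costa et al., 2023a), and on closed manifolds that are not simply connected (S. Li, 2024). Symmetric spaces are treated by Da Costa et al. (2023b), and Matérn kernels on positive definite matrices by Z. Li (2026).

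A learning algorithm, however, only uses the kernel matrix of its sample. Feragen and Hauberg (2016) gave evidence that this matrix is often positive definite over a wide and useful range of bandwidths. They asked how the probability of this event depends on the space and the sample. The results above quantify over all finite configurations, and do not locate the transition for a random sample of given size. Diagonal dominance does prove positive definiteness, but only when the length scale of the kernel is below the spacing of the data.

We answer the question for analytic Riemannian manifolds, with thresholds that are sharp up to constant factors. First, the Gaussian matrix becomes positive definite at $\lambda\asymp n^{1/d}$. At this bandwidth a typical point has on the order of $\sqrt n$ others within one length scale, so the matrix is far from diagonal. Second, for every exponent $q<2$, a parameter $\lambda$ of order $\log n$ suffices. This order is necessary on closed manifolds when $q>1$. Third, for metrics that are smooth but not analytic, the Gaussian threshold can be almost the square of the analytic one.

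Section 2 gives the definitions and the sampling model. Section 3 relates the geodesic Gaussian kernel to a reproducing kernel, and Section 4 derives the threshold. Section 5 treats other exponents and smooth metrics. The longer proofs are in the Appendix.

## 2 Definitions and Notation

This section introduces kernel embeddings, geodesic kernels, and our conditions on the data.

### 2.1 Kernels and Embeddings

A symmetric kernel is called *positive definite* if all of its finite kernel matrices are positive semidefinite. Such a kernel $k$ has a reproducing kernel Hilbert space (RKHS) $\mathcal H_k$. For matrices, "positive definite" is meant in the strict sense. We write $\|\mu\|$ for the total variation norm of a real signed measure.

**Definition 1 (Embedding norm).** For a positive definite kernel $k$ and a measure $\mu=\sum_i\alpha_i\delta_{x_i}$, let
$$\gamma_k^2(\mu)=\Big\|\sum_i\alpha_ik(\cdot,x_i)\Big\|_{\mathcal H_k}^2=\sum_{i,j}\alpha_i\alpha_jk(x_i,x_j).$$

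When $\mu$ is a difference of two probability measures, $\gamma_k(\mu)$ is their maximum mean discrepancy (Gretton et al., 2012).

### 2.2 Geodesic Kernels

Except in Theorem 10, $M$ is a connected, complete, real-analytic Riemannian manifold of dimension $d\ge1$. It is *closed* if it is compact.

**Definition 2 (Geodesic kernel and energy).** For $\lambda>0$ and $0<q\le2$, let $k_{\lambda,q}(x,y)=\exp(-\lambda\,\mathrm{dist}(x,y)^q)$. For finite signed measures $\mu$ and $\nu$, put
$$Q(\mu,\nu)=\iint k_{\lambda,q}\,d\mu\,d\nu,\qquad Q(\mu)=Q(\mu,\mu).$$
The kernel matrix of a sample is denoted by $K_{\lambda,q}$.

The Cauchy–Schwarz inequality and the Schur product theorem give the following.

**Lemma 3.** *Suppose that $K_{\lambda,q}$ is positive semidefinite. Then $Q(\mu,\nu)^2\le Q(\mu)Q(\nu)$ for all $\mu,\nu$ supported on the sample, and $K_{j\lambda,q}$ is positive semidefinite for every integer $j\ge1$.*

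### 2.3 The Sampling Model

Let $X_1,\dots,X_n$, $n\ge2$, be independent draws from a distribution $P$ on $M$. We assume throughout that $P$ has compact support $E$ and a bounded density with respect to Riemannian volume. Positive constants $c,C$ may change from line to line. They may depend on $M$, $P$ and $q$, but never on $n$ or $\lambda$.

Euclidean data give positive definite matrices at every bandwidth. A negative result therefore needs the data to occupy a part of $M$ that is not Euclidean.

**Definition 4 (Occupied region).** The *occupied region* is the open set of points that have a neighbourhood on which the density of $P$ is bounded below by a positive constant. We consider two conditions on it.

- **(G)** It contains a geodesic segment that is not length minimizing.
- **(C)** It contains a piece of a totally geodesic surface of constant nonzero curvature.

**Example 5.** If $M$ is closed and the density is bounded below, then (G) holds, since any geodesic longer than the diameter is not minimizing. This covers, for instance, flat tori and Stiefel manifolds.

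A non-flat symmetric space has a surface as in (C) through every point, associated with a restricted root (Helgason, 1978). There (C) holds whenever the occupied region is nonempty, however small it is. This covers spheres, hyperbolic spaces and Grassmannians of dimension at least two, planar shape spaces, and positive definite matrices of size at least two with the affine-invariant metric.

By Grauert (1958), $M$ has a real-analytic embedding as a closed submanifold of some $\mathbb R^N$. We fix one, not necessarily isometric, with $E\subset[0,1)^N$. By compactness, $\mathrm{dist}(x,y)\ge c|x-y|$ on $E$, and every Euclidean ball of radius $r$ has probability at most $Cr^d$. We write $E_t$ for the open $t$-neighbourhood of $E$ in $\mathbb C^N$.

## 3 Geodesic Energies and RKHS Distances

In this section we show that the Gaussian energy, although indefinite, is very close to a squared RKHS norm. We then give the interpolation result that bounds this norm from below on a random sample.

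### 3.1 An Associated Reproducing Kernel

The following theorem is deterministic, and is proved in Appendix A.1.

**Theorem 6.** *Let $q=2$. For every sufficiently large $\lambda$ there is a positive definite kernel $\tilde k$ on $E$ such that, for all finitely supported signed measures $\mu$ on $E$,*
$$\big|Q(\mu)-\gamma_{\tilde k}^2(\mu)\big|\le C\lambda^{-1/2}\gamma_{\tilde k}^2(\mu)+Ce^{-c\lambda}\|\mu\|^2. \tag{1}$$
*Moreover, for every entire function $g$ on $\mathbb C^N$,*
$$\Big|\int g\,d\mu\Big|\le C\lambda^{N/2}\,\gamma_{\tilde k}(\mu)\,\sup_{E_1}|g|. \tag{2}$$

The first error in (1) is relative, so it cannot change the sign of the energy when $\lambda$ is large. Only the exponentially small term can do so.

The kernel $\tilde k$ is the real part of a weighted Bergman kernel. Its weight comes from the complexified squared distance, as in the theory of Grauert tubes (Guillemin and Stenzel, 1991). Correcting an approximate reproducing kernel by Hörmander's estimate is a standard method (Berman et al., 2008). Rouby et al. (2020) and Deleporte (2021) obtain exponentially accurate expansions of Bergman kernels using analytic symbols. Because (1) allows a relative error, we need only the leading term, and we give a direct proof.

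### 3.2 Interpolation on a Random Sample

To use (2), we need entire functions of controlled size that isolate each sample point. They are constructed in Appendix A.2.

**Proposition 7.** *With probability at least $1-C/n$, we have $|X_i-X_j|\ge n^{-3/d}$ for all $i\ne j$, and there are entire functions $g_1,\dots,g_n$ with*
$$g_i(X_j)=\delta_{ij},\qquad \sup_{E_1}|g_i|\le\exp(Cn^{1/d}).$$

For points separated by $n^{-1/d}$, such a bound follows from the classical method of Ingham (1936). A random sample contains much tighter clusters. The proposition shows that they cost only a constant factor in the exponent.

## 4 The Threshold for Gaussian Kernels

We can now state the main result.

**Theorem 8.** *There are constants $c,C>0$ such that the following hold.*

1. *With probability at least $1-C/n$, the matrix $K_{\lambda,2}$ is positive definite for all $\lambda\ge Cn^{1/d}$.*
2. *If (G) or (C) holds, then with probability at least $1-Ce^{-cn}$, the matrix $K_{\lambda,2}$ has a negative eigenvalue for all $0<\lambda\le cn^{1/d}$.*

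*Proof of part 1.* Work on the event of Proposition 7, and let $\mu=\sum_i\alpha_i\delta_{X_i}\neq0$. Since $\alpha_i=\int g_i\,d\mu$, inequality (2) gives
$$\|\mu\|\le Cn\lambda^{N/2}e^{Cn^{1/d}}\gamma_{\tilde k}(\mu).$$
In particular $\gamma_{\tilde k}(\mu)>0$. Substituting in (1),
$$Q(\mu)\ge\Big(1-C\lambda^{-1/2}-Cn^2\lambda^Ne^{Cn^{1/d}-c\lambda}\Big)\gamma_{\tilde k}^2(\mu).$$
The bracket is positive for all $\lambda\ge C'n^{1/d}$, once $C'$ is large enough. ∎

Part 2 is proved in Appendices A.3 and A.4. It rests on a finite-sample form of a classical principle: analyticity of a positive definite kernel propagates away from the diagonal. If the matrix is positive semidefinite and $\lambda\ll n^{1/d}$, then $k_{\lambda,2}(\cdot,y)$ is extremely close to a holomorphic function of controlled growth. Under (G), this is contradicted where a geodesic stops minimizing. Under (C), it is contradicted by a complex branch point of the distance.

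Theorem 8 has two consequences for bandwidth selection, under (G) or (C). A rule that keeps $\lambda$ bounded, such as the median heuristic, produces an indefinite matrix with probability tending to one. The length scale $\lambda^{-1/2}\asymp n^{-1/(2s+d)}$, usual for regression functions of smoothness $s$, produces with high probability a positive definite matrix when $s<d/2$ and an indefinite one when $s>d/2$.

## 5 Other Exponents and Smooth Metrics

Lowering the exponent by any amount reduces the threshold from polynomial to logarithmic. The next theorem is proved in Appendix A.5.

**Theorem 9.** *Let $0<q<2$.*

1. *With probability at least $1-C/n$, the matrix $K_{\lambda,q}$ is positive definite for all $\lambda\ge C\log n$.*
2. *Suppose that $q>1$, that $M$ is closed, and that the density is bounded below on $M$. With probability at least $1-C/n$, the matrix $K_{\lambda,q}$ has a negative eigenvalue for all $0<\lambda\le c\log n$.*

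Part 2 cannot extend to $q\le1$, because on spheres those kernels are positive definite at every bandwidth (Gneiting, 2013).

Our last result, proved in Appendix A.6, shows that part 1 of Theorem 8 is false for general smooth metrics.

**Theorem 10.** *For each $d\ge2$ there are a $C^\infty$ Riemannian metric on the $d$-dimensional torus and a smooth positive density with the following property. With probability at least $1-C/n$, the matrix $K_{\lambda,2}$ has a negative eigenvalue for all $0<\lambda\le c\,n^{2/d}/\log^2n$.*

## 6 Conclusion

We have located the bandwidth at which geodesic kernel matrices on random samples become positive definite. On closed analytic manifolds, the threshold has order $n^{1/d}$ for the Gaussian kernel and order $\log n$ for exponents between one and two. The Gaussian threshold also applies on non-flat symmetric spaces, even to data concentrated in a small ball. These results establish a wide range of bandwidths at which the matrix is both valid and far from diagonal, as Feragen and Hauberg observed empirically.

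We have not determined the constants in the thresholds, the exact order for $q\le1$ on a given manifold, or the behaviour on geodesic spaces that are not manifolds.

## A Appendix

### A.1 Proof of Theorem 6

**Step 1: complexifying the distance.** Let $\Pi$ be the nearest-point projection onto $M$, which is analytic near $M$ in $\mathbb R^N$. Put
$$\rho(x,y)=\mathrm{dist}(\Pi x,\Pi y)^2+|(x-\Pi x)-(y-\Pi y)|^2 .$$
This function is symmetric, equals $\mathrm{dist}^2$ on $M\times M$, and is analytic near the diagonal of $E\times E$. It vanishes on the diagonal together with its gradient.

For some $0<a<1$, it extends holomorphically to $\bigcup_{x\in E}B(x,a)\times B(x,a)$, where the balls are complex. The extension is symmetric and satisfies $\rho(\bar z,\bar w)=\overline{\rho(z,w)}$. By Taylor's formula,
$$\rho(z,w)=(z-w)^\top G(z,w)(z-w),$$
where $G(x,x)$ is real and positive definite for $x\in E$.

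Define the real function $\Phi(z)=-\rho(z,\bar z)$ on $E_a$. Let $L_z(u)=\sum_{j,k}\partial_j\bar\partial_k\Phi(z)u_j\bar u_k$ be its Levi form, and let $J(z)$ be the determinant of this form. At $x\in E$ we have $L_x(u)=2u^\top G(x,x)\bar u$. After decreasing $a$, the derivatives of $\rho$ of each order are bounded, and on $E_a$,
$$0\le\Phi(z)\le C|\mathrm{Im}\,z|^2,\qquad L_z(u)\ge c|u|^2. \tag{3}$$

Choose a smooth $\psi:\mathbb C^N\to[0,1]$ that is $0$ on $E$ and $1$ outside $E_{a/2}$. For small $\epsilon>0$, the function $\Phi+\epsilon\psi$ is plurisubharmonic on $E_a$. Set
$$\Omega=\{z\in E_a:\Phi(z)+\epsilon\psi(z)<\epsilon\}.$$
Then $E\subset\Omega\subset E_{a/2}$. The set $\Omega$ is pseudoconvex, since $1/(\epsilon-\Phi-\epsilon\psi)$ is a plurisubharmonic exhaustion.

Consider the diastasis of Calabi (1953),
$$D(z,w)=\Phi(z)+\Phi(w)+\rho(z,\bar w)+\rho(w,\bar z).$$
It is real and is a mixed second difference of $-\rho$, so $D(z,z+u)=L_z(u)+O(|u|^3)$. Fix $0<\delta<a/4$ so small that $E_{4\delta}\subset\Omega$ and
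$$|D(z,z+u)-L_z(u)|\le\tfrac14L_z(u)\qquad(z\in E_{2\delta},\ |u|\le\delta). \tag{4}$$

**Step 2: the Hilbert space.** With $dV$ denoting Lebesgue measure on $\mathbb C^N$, put
$$\langle f,g\rangle=(\lambda/\pi)^N\int_\Omega f\bar g\,e^{-\lambda\Phi}J\,dV .$$
Let $\|\cdot\|_\lambda$ be the associated norm, and let $\mathcal H$ be the space of holomorphic functions on $\Omega$ of finite norm. We use two standard estimates.

The first is due to Hörmander (1990, Lemma 4.4.1). Let $\varphi$ be a smooth real function on $\Omega$ with Levi form at least $c|u|^2$. For each $r\in C_c^\infty(\Omega)$ there is a smooth $v$ such that $r-v$ is holomorphic and
$$\int_\Omega|v|^2e^{-\lambda\varphi}dV\le\frac C\lambda\int_\Omega|\bar\partial r|^2e^{-\lambda\varphi}dV. \tag{5}$$

The second follows by applying the Cauchy–Pompeiu formula on complex lines and averaging. For smooth $f$ and $B_x=B(x,\lambda^{-1/2})$,
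$$|f(x)|\le C\Big(\lambda^N\int_{B_x}|f|^2dV\Big)^{1/2}+C\lambda^{-1/2}\sup_{B_x}|\bar\partial f|. \tag{6}$$

For $x\in E$ and large $\lambda$, we have $B_x\subset E_{\delta/2}$, and (3) gives $0\le\lambda\Phi\le C$ on $B_x$. By (6), evaluation at $x$ is represented by some $b_x\in\mathcal H$ with $\|b_x\|_\lambda\le C$. Define
$$\tilde k(x,y)=\mathrm{Re}\,\langle b_x,b_y\rangle,\qquad b_\mu=\int b_x\,d\mu(x).$$
Then $\tilde k$ is positive definite, $\gamma_{\tilde k}(\mu)=\|b_\mu\|_\lambda\le C\|\mu\|$, and $\int g\,d\mu=\langle g,b_\mu\rangle$ for $g\in\mathcal H$. Since $\Phi\ge0$, every entire $g$ has $\|g\|_\lambda\le C\lambda^{N/2}\sup_{E_1}|g|$. This proves (2).

**Step 3: an approximate reproducing property.** Let $\chi:\mathbb C^N\to[0,1]$ be smooth and radial, equal to $1$ for $|u|\le\delta/2$, and supported in $|u|<\delta$. For $z\in E_{2\delta}$ and $g\in\mathcal H$, put
$$\kappa_z(w)=\chi(w-z)e^{-\lambda\rho(w,\bar z)},\qquad Tg(z)=\langle g,\kappa_z\rangle .$$
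We claim that, for some $\beta>0$,
$$\|1_{E_{2\delta}}(Tg-g)\|_\lambda\le C\lambda^{-1/2}\|g\|_\lambda,\qquad \sup_{E_{2\delta}}|\bar\partial Tg|\,e^{-\lambda\Phi/2}\le Ce^{-\beta\lambda}\|g\|_\lambda. \tag{7}$$

Fix $z$. The function $h(w)=g(w)e^{\lambda\rho(w,\bar z)+\lambda\Phi(z)}$ is holomorphic on $B(z,\delta)$ and satisfies $h(z)=g(z)$. Writing $w=z+u$,
$$Tg(z)=(\lambda/\pi)^N\int\chi(u)\,e^{-\lambda D(z,w)}J(w)\,h(w)\,dV(u).$$
Replace $e^{-\lambda D}J(w)$ by $e^{-\lambda L_z(u)}J(z)$. The weight then becomes invariant under $u\mapsto e^{it}u$. By the mean value property and the Gaussian integral, the resulting expression equals $g(z)(1+O(e^{-c\lambda}))$.

To bound the error of this replacement, let $g^*=|g|e^{-\lambda\Phi/2}$. We have $|h(w)|e^{-\lambda\Phi(z)/2}=g^*(w)e^{\lambda D/2}$. By (4), $D/2-\min(D,L_z(u))\le-\frac38L_z(u)$. Hence
$$|Tg(z)-g(z)|e^{-\lambda\Phi(z)/2}\le Ce^{-c\lambda}g^*(z)+C\lambda^N\!\int_{|u|<\delta}\!(|u|+\lambda|u|^3)e^{-c\lambda|u|^2}g^*(z+u)\,dV(u).$$
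The convolution kernel has integral $O(\lambda^{-1/2})$, so Young's inequality gives the first bound in (7).

In $\bar\partial Tg$, the derivative falls only on $\chi$. Therefore
$$|\bar\partial Tg(z)|e^{-\lambda\Phi(z)/2}\le C\lambda^N\int_{\delta/2\le|u|\le\delta}e^{-\lambda D/2}g^*(z+u)\,dV(u).$$
On this range $D\ge c$, which gives the second bound.

**Step 4: holomorphic corrections.** We show that for each $g\in\mathcal H$ there is $g'\in\mathcal H$ with
$$\|g'\|_\lambda\le C\lambda^{-1/2}\|g\|_\lambda,\qquad \sup_E|Tg-g-g'|\le Ce^{-c\lambda}\|g\|_\lambda. \tag{8}$$

Take smooth cutoffs $\chi_1,\chi_2$ with values in $[0,1]$. Let $\chi_1$ equal $1$ on $E_\delta$ and have compact support in $E_{2\delta}$. Let $\chi_2$ equal $1$ on $E_{\delta/2}$ and have compact support in $E_\delta$. Fix $0<\eta\le\beta$ so small that $\varphi=\Phi-\eta\chi_2$ still has a uniformly positive Levi form.

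Apply (5) to $r=\chi_1(Tg-g)$. Here
$$\bar\partial r=(Tg-g)\bar\partial\chi_1+\chi_1\bar\partial Tg,$$
and $\varphi=\Phi$ wherever $\bar\partial\chi_1\ne0$. By (7),
$$\lambda^N\int_\Omega|v|^2e^{-\lambda\varphi}dV\le\frac C\lambda\big(\lambda^{-1}+\lambda^Ne^{(\eta-2\beta)\lambda}\big)\|g\|_\lambda^2\le C\lambda^{-2}\|g\|_\lambda^2 .$$
Since $\varphi\le\Phi$, the function $g'=r-v$ satisfies the first bound in (8). For $x\in E$, on $B_x$ we have $e^{-\lambda\varphi}\ge ce^{\eta\lambda}$ and $\bar\partial v=\bar\partial Tg$. Thus (6) and (7) give $|v(x)|\le Ce^{-c\lambda}\|g\|_\lambda$, which is the second bound.

Next let $x\in E$. Then $|\bar\partial\kappa_x|e^{-\lambda\Phi/2}\le Ce^{-c\lambda}$, again because only $\chi$ is differentiated. Apply (5) with $\varphi=\Phi$ and $r=\kappa_x$, and then (6). This yields $f_x\in\mathcal H$ that is exponentially close to $\kappa_x$, both in norm and uniformly on $E$. For $y\in E$, the values $\kappa_x(y)$ and $k_{\lambda,2}(x,y)$ differ only when $|x-y|\ge\delta/2$, and then both are at most $e^{-c\lambda}$. Hence
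$$\|f_x-\kappa_x\|_\lambda+\sup_{y\in E}|f_x(y)-k_{\lambda,2}(x,y)|\le Ce^{-c\lambda}. \tag{9}$$

**Step 5: comparing the quadratic forms.** Let $f_\mu=\int f_x\,d\mu(x)$. By (9),
$$\langle f_\mu,b_\mu\rangle=\int f_\mu\,d\mu=Q(\mu)+O(e^{-c\lambda})\|\mu\|^2 .$$
By (9), and by (8) with $g=b_\mu$,
$$\langle b_\mu,f_\mu\rangle=\int Tb_\mu\,d\mu+O(e^{-c\lambda})\|\mu\|^2=\|b_\mu\|_\lambda^2+\langle g',b_\mu\rangle+O(e^{-c\lambda})\|\mu\|^2 .$$
The two left-hand sides have the same real part, and $|\langle g',b_\mu\rangle|\le C\lambda^{-1/2}\|b_\mu\|_\lambda^2$. This proves (1). ∎

### A.2 Proof of Proposition 7

A given pair of sample points is closer than $n^{-3/d}$ with probability at most $Cn^{-3}$. A union bound gives the separation claim.

**Assigning cubes to points.** Consider the dyadic subcubes of $[0,1)^N$, where level $j$ has side $2^{-j}$. Each cube of level $j$ has probability at most $C_02^{-jd}$, with $C_0\ge1$. Put $p=2^{-N-d}e^{-2}$, and let $\ell$ be the least integer with $nC_02^{-\ell d}\le p$. Then $n^{1/d}\le2^\ell\le Cn^{1/d}$.

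We claim that, with probability at least $1-1/n$, each sample point can be assigned a different cube that contains it and has level at most $\ell$. If not, Hall's marriage theorem gives a set of sample points for which the total number $t$ of available cubes is smaller than the number of points. These cubes form a subtree of the dyadic tree containing the root, with $t\ge\ell+1$ nodes. Its cubes of level $\ell$ contain more than $t$ sample points.

There are at most $\binom{2^Nt}{t}\le(e2^N)^t$ rooted subtrees with $t$ nodes. For each one, the probability that its level-$\ell$ cubes contain at least $t$ points is at most $\binom nt(tp/n)^t\le(ep)^t$. The failure probability is therefore at most
$$\sum_{t>\ell}(e^22^Np)^t=\sum_{t>\ell}2^{-dt}\le2^{-d\ell}\le 1/n .$$

Now group the points by the level of their assigned cube and the parities of its $N$ integer coordinates. There are $2^N$ classes at each level $j$. Distinct points in one such class are at least $2^{-j}$ apart.

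**Constructing the interpolants.** Let $\omega$ be the Fourier transform of a smooth, even probability density supported in the unit ball. It is entire and rapidly decreasing on $\mathbb R^N$, with $\omega(0)=1$ and $|\omega(z)|\le e^{|\mathrm{Im}\,z|}$. By a packing bound, there is $A=A(N)$ such that every $h/2$-separated set $Y$ satisfies
$$\sum_{y'\in Y\setminus\{y\}}|\omega(A(y-y')/h)|\le\tfrac12\qquad(y\in Y).$$
The matrix $(\omega(A(y-y')/h))_{y,y'\in Y}$ then has an inverse of norm at most $2$ on $\ell_1(Y)$. So any one point of $Y$ can be given the value $1$, and the others the value $0$, by a function $\sum_ya_y\omega(A(z-y)/h)$ with $\sum_y|a_y|\le2$. This function is bounded by $2e^{A/h}$ on $E_1$.

Fix $i$ and a class of level $j$, and put $h=2^{-j}$. Remove $X_i$ from the class if it is there. At most one remaining point $y$ has $|y-X_i|<h/2$. For that point, use the affine factor
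$$(z-y)^\top(X_i-y)/|X_i-y|^2,$$
which is bounded by $Cn^{3/d}$ on $E_1$. The other points of the class, together with $X_i$, are $h/2$-separated, so the preceding construction applies to them.

Let $g_i$ be the product of these factors over all classes. It is $1$ at $X_i$ and $0$ at every other sample point. On $E_1$,
$$\log|g_i|\le2^N\sum_{j=0}^\ell\big(A2^j+C\log n\big)\le Cn^{1/d}.\qquad∎$$

### A.3 Polynomials on Random Samples

All cubes below are closed cubes in analytic coordinate charts. For a cube $U\subset\mathbb R^d$ with centre $o$ and half-side $t$, let
$$U[R]=\{z\in\mathbb C^d:\max_j|z_j-o_j|\le Rt\}.$$
Let $\mathcal P_\ell$ denote the real polynomials of degree at most $\ell$. We use three standard facts.

- **Taylor approximation.** Suppose $F$ is holomorphic near $U[R]$ with $R\ge2$, is real at real points, and has $|F|\le B$ on $U[R]$. Its Taylor polynomial of degree $\ell$ is within $BR^{-\ell}$ of $F$ on $U$. This follows from Cauchy's estimate on complex lines through $o$.
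- **Duality.** The uniform distance from a continuous function $g$ to $\mathcal P_\ell$ on a compact set is the supremum of $|\int g\,d\mu|$ over measures on that set that have $\|\mu\|\le1$ and annihilate $\mathcal P_\ell$.
- **Polynomial growth.** For $f\in\mathcal P_\ell$ and $R\ge1$, we have $\sup_{U[R]}|f|\le(3R)^{d\ell}\sup_U|f|$. This is Bernstein's growth inequality in each coordinate.

**Definition 11 (Norming set).** A finite set $S$ is *$m$-norming* for $U$ if it meets $U$ and
$$\sup_U|f|\le(8d)^\ell\max_{S\cap U}|f|\qquad\text{for all }\ell\le m,\ f\in\mathcal P_\ell .$$

Put $A_R=8d(3R)^d$. For an $m$-norming set, polynomial growth gives
$$\sup_{U[R]}|f|\le A_R^\ell\max_{S\cap U}|f|\qquad(\ell\le m,\ f\in\mathcal P_\ell). \tag{10}$$
By the Hahn–Banach theorem, every signed measure $\mu$ on the real points of $U[R]$ then has a counterpart $\mu'$ on $S\cap U$ such that
$$\mu-\mu'\text{ annihilates }\mathcal P_m,\qquad\|\mu'\|\le A_R^m\|\mu\|. \tag{11}$$

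**Lemma 12.** *Suppose that $P$ dominates $\epsilon$ times the uniform distribution on $U$. With probability at least $1-Ce^{-c\epsilon n}$, the sample is $\lfloor c(\epsilon n)^{1/d}\rfloor$-norming for $U$. Here $c$ and $C$ depend only on $d$.*

*Proof.* We may assume that $\epsilon n$ is large. Write $P$ as a mixture with weight $\epsilon$ on the uniform distribution. Except with probability $e^{-\epsilon n/8}$, the number $n'$ of points from this component is at least $\epsilon n/2$.

The sets $\{f>0\}$ with $f\in\mathcal P_m$ have VC dimension at most $v=(m+1)^d$. By the net bound of Blumer et al. (1989), the probability that the $n'$ points miss some such set of relative volume greater than $1/4$ is at most $2(2en'/v)^v2^{-n'/8}$. This is at most $Ce^{-cn'}$ for $m=\lfloor c(\epsilon n)^{1/d}\rfloor$ with $c$ small.

Outside these events, let $f\in\mathcal P_\ell$ with $\ell\le m$, and let $t$ be the maximum of $|f|$ over the sample points in $U$. Neither $\{f>t\}$ nor $\{-f>t\}$ contains any of these points. So $|f|\le t$ on a set $Z$ of at least half the volume of $U$. The Remez inequality of Brudnyi and Ganzburg (1973) states that
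$$\sup_U|f|\le\big(4d\,\mathrm{vol}(U)/\mathrm{vol}(Z)\big)^\ell\sup_Z|f|,$$
which completes the proof. ∎

### A.4 Proof of Theorem 8, Part 2

In each case we choose finitely many cubes in the occupied region, independently of $n$ and $\lambda$, and prove the following statement.

> There is $c>0$ such that, for all large $m$, no set that is $m$-norming for these cubes has a positive semidefinite Gaussian matrix with $0<\lambda\le cm$.

Lemma 12 then gives the theorem.

If the statement fails, there is a sequence of $m$-norming sets $S$ with positive semidefinite matrices, along which $m\to\infty$ and $\lambda/m\to0$. By Lemma 3, we may replace $\lambda$ by an integer multiple in $[\sqrt m,\sqrt m+\lambda]$. We therefore assume
$$\lambda\to\infty,\qquad m/\lambda\to\infty .$$
Call a quantity *negligible* if it is $O(e^{-B\lambda})$ along this sequence for every $B$. For example, $e^{C\lambda}\theta^m$ is negligible for fixed $0<\theta<1$. The two-constants theorem of complex analysis gives the following rule.

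> **Propagation.** Suppose holomorphic functions on a fixed plane domain are bounded by $e^{C\lambda}$ and are negligible on a fixed segment in that domain. Then they are negligible on every compact subset.

Put $A=A_2$ and $R=4A^2$. Call a cube $U$ *small* if $\mathrm{dist}^2$ extends holomorphically to a neighbourhood of $U[R]\times U[R]$. Every point is the centre of arbitrarily small such cubes. If $\mu,\nu$ are measures on a small cube and $\mu$ annihilates $\mathcal P_\ell$, then Taylor approximation gives
$$|Q(\mu,\nu)|\le e^{C\lambda}R^{-\ell}\|\mu\|\|\nu\|. \tag{12}$$

**Case (G).** Let $\xi:[0,L]\to M$ be a non-minimizing unit-speed geodesic in the occupied region. Let $t_*\in(0,L)$ be its cut time, so that $\mathrm{dist}(\xi(0),\xi(t))<t$ exactly when $t>t_*$. We make the following choices in order.

1. Take a small cube $U$ in the occupied region, centred at $\xi(t_*)$.
2. Take $0<t_0<t_*<t_1<L$ such that $\xi([t_0,t_1])$ lies in the interior of $U$ and $t_1$ is not a conjugate time. This is possible because conjugate times are isolated.
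3. The function $\mathrm{dist}^2$ is analytic near $(\xi(t_0),\xi(0))$. Take a cube $U'\subset U$ centred at $\xi(t_0)$ such that $\mathrm{dist}(\cdot,y)^2$ is holomorphic and uniformly bounded near $U'[R]$, for all $y$ near $\xi(0)$.
4. Take a complex rectangle $W$ around $[t_0,t_1]$, and a real interval $I\subset W$ around $t_0$, with the following property. For every unit-speed geodesic $\tilde\xi$ with initial data close to those of $\xi$, the coordinates of $\tilde\xi$ extend holomorphically to a map $W\to U[2]$. Moreover, $\tilde\xi(I)\subset U'$ and $\mathrm{dist}(\tilde\xi(0),\tilde\xi(s))=s$ on $I$. This uses analytic dependence on initial data and continuity of the cut time.
5. By the inverse function theorem, take cubes $V_0$ around $\xi(0)$ and $V_1\subset U$ around $\xi(t_1)$, in the occupied region, such that any $y\in V_0$ and $x\in V_1$ are joined by such a geodesic. Write $y=\tilde\xi(0)$ and $x=\tilde\xi(t)$. Shrinking the cubes, we ensure that choice 3 applies to $y$, that $t$ stays in a compact subset of $W$, and that $\mathrm{dist}(x,y)^2\le t^2-c$.

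Our cubes are $U,U',V_0,V_1$. Pick $y\in S\cap V_0$ and $x\in S\cap V_1$, and put $g=k_{\lambda,2}(\cdot,y)$.

For $\mu$ on $S\cap U$, Lemma 3 gives $|\int g\,d\mu|^2\le Q(\mu)$. By (12) and duality, there are $f_\ell\in\mathcal P_\ell$ with
$$\max_{S\cap U}|g-f_\ell|\le e^{C\lambda}(2A)^{-\ell}\qquad(0\le\ell\le m). \tag{13}$$
By (10), $|f_{\ell+1}-f_\ell|\le2Ae^{C\lambda}2^{-\ell}$ on $U[2]$ for $\ell<m$. Summing over $\ell$ gives $|f_m|\le e^{C\lambda}$ on $U[2]$.

On $U'$, the function $g$ is within $e^{C\lambda}R^{-m}$ of its Taylor polynomial of degree $m$. Apply (10) on $U'$ to the difference between this polynomial and $f_m$. With (13), this gives $|g-f_m|\le e^{C\lambda}2^{-m}$ on all of $U'$.

Consequently, $f_m(\tilde\xi(s))-e^{-\lambda s^2}$ is negligible on $I$ and bounded by $e^{C\lambda}$ on $W$. By propagation, it is negligible at $s=t$. Since $x\in S\cap U$, (13) shows that
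$$e^{-\lambda\,\mathrm{dist}(x,y)^2}-e^{-\lambda t^2}$$
is negligible. But this difference is at least $(e^{c\lambda}-1)e^{-\lambda t^2}$, with $t$ bounded. This is a contradiction.

**Case (C).** Rescale the metric so that the surface has curvature $\pm1$. This only rescales $\lambda$. Let $U$ be a small cube in the occupied region, centred on the surface. It is the only cube we need.

For measures $\mu,\nu$ on $U$ of norm at most $1$, take counterparts $\mu',\nu'$ on $S\cap U$ from (11), of norm at most $A^m$. By (12),
$$|Q(\mu,\nu)-Q(\mu',\nu')|\le|Q(\mu-\mu',\nu)|+|Q(\nu-\nu',\mu')|\le4e^{C\lambda}4^{-m}.$$
The same bound holds for the pairs $(\mu,\mu)$ and $(\nu,\nu)$. Applying Lemma 3 to $\mu',\nu'$ with $\nu=\delta_y$, we obtain
$$|Q(\mu,\delta_y)|\le2|Q(\mu)|^{1/2}+e^{C\lambda}2^{-m}\qquad(y\in U,\ \|\mu\|\le1). \tag{14}$$

Within the surface and within $U$, take a short unit-speed geodesic $\xi:[-\tau,\tau]\to M$. Take also a point $y$ of the surface at a small distance $b>0$ from $\xi(0)$, in the perpendicular direction. At this scale, distances in the surface agree with distances in $M$. The spherical and hyperbolic laws of cosines give
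$$F(s):=\mathrm{dist}(\xi(s),y)^2=\begin{cases}\arccos^2(\cos b\cos s)&\text{in curvature }1,\\ \mathrm{arccosh}^2(\cosh b\cosh s)&\text{in curvature }-1.\end{cases}$$

Fix any disc $W\subset\mathbb C$ containing $[-\tau,\tau]$. Choose $H\ge2$ such that $\sup_W|f|\le(H/2)^\ell\sup_{[-\tau,\tau]}|f|$ for all polynomials $f$ of degree at most $\ell$.

Along $\xi$, the kernel is the entire function $e^{-\lambda(s-s')^2}$. Let $\mu$ be a measure on $\xi$ of norm at most $1$ that annihilates polynomials in $s$ of degree at most $\ell$. Taylor approximation on the disc of radius $H^2\tau$ gives $|Q(\mu)|\le e^{C\lambda}H^{-2\ell}$, where $C$ now depends on $H$. By (14) and duality, there are polynomials $f_\ell$ of degree at most $\ell$ with
$$\sup_{[-\tau,\tau]}|e^{-\lambda F}-f_\ell|\le e^{C\lambda}(H^{-\ell}+2^{-m}).$$

Let $\ell_*=\lfloor m\log2/\log H\rfloor$ and $f=f_{\ell_*}$. Summing the differences $f_{\ell+1}-f_\ell$ for $\ell<\ell_*$ gives $|f|\le e^{C\lambda}$ on $W$. Also, $f-e^{-\lambda F}$ is negligible on $[-\tau,\tau]$.

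Let $\tilde F$ be the analytic continuation of $F$ along any path in $W$, with endpoint $s$. Propagation along a finite chain of discs shows that $f(s)-e^{-\lambda\tilde F(s)}$ is negligible. Therefore
$$\lambda^{-1}\log|f(s)|\to-\mathrm{Re}\,\tilde F(s).$$
The left-hand side does not depend on the path. Since $W$ was arbitrary, all continuations of $F$ to a given point have the same real part.

We now show that this is false. The function $\arccos^2w$ is holomorphic on $\mathbb C\setminus(-\infty,-1]$, and $\mathrm{arccosh}^2w=-\arccos^2w$. Thus $F=\pm\arccos^2w(s)$, with $w(s)=\cos b\cos s$ or $w(s)=\cosh b\cosh s$.

In the spherical case, move along the real axis from $0$ to $\pi$, and then vertically. In the hyperbolic case, move along the imaginary axis. In both cases $w(s)$ is real and decreases until it reaches $-1$, at a simple zero of $w+1$. Just before this point, $F=\pm\theta^2$ with $0<\theta<\pi$. One circuit around the point replaces $\theta$ by $2\pi-\theta$, which changes the real part. This is the required contradiction. ∎

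### A.5 Proof of Theorem 9

**Part 1.** We write the kernel as a mixture of Gaussians, as in the Euclidean eigenvalue bounds of Narcowich and Ward (1992). Let $\Theta$ be a positive stable variable with $\mathbb Ee^{-u\Theta}=e^{-u^{q/2}}$. It satisfies $\Pr(\Theta\ge t)\ge ct^{-q/2}$ for $t\ge1$. With $T=\lambda^{2/q}\Theta$,
$$K_{\lambda,q}=\mathbb E_T\,K_{T,2}.$$

For every $t>0$, the least eigenvalue of $K_{t,2}$ is at least $-Cne^{-c_1t}$, for some $c_1>0$. For large $t$ this follows from (1), since $(\sum_i|\alpha_i|)^2\le n\sum_i\alpha_i^2$. For bounded $t$ it follows from the trivial bound $-n$.

On the separation event of Proposition 7, diagonal dominance gives $K_{t,2}\succeq I/2$ for all $t\ge t_n:=Cn^{6/d}\log(2n)$. Hence, for $\lambda\ge1$, the least eigenvalue of $K_{\lambda,q}$ is at least
$$\tfrac12\Pr(T\ge t_n)-Cn\,\mathbb Ee^{-c_1T}\ge c\,t_n^{-q/2}-Cn\exp\big(-\lambda c_1^{q/2}\big).$$
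This is positive for all $\lambda\ge C'\log n$.

**Part 2.** Let $x,y\in M$ be at distance $D=\mathrm{diam}(M)$. The first variation formula gives, as $h\downarrow0$,
$$\mathrm{dist}(\exp_xhu,\exp_yhv)=D+h\min_\xi\big(\langle v,\xi'(D)\rangle-\langle u,\xi'(0)\rangle\big)+o(h).$$
The minimum is over the compact set of unit-speed minimizing geodesics from $x$ to $y$. There are at least two of these, $\xi_1$ and $\xi_2$, since otherwise the formula would produce a distance greater than $D$.

Put $x'=\xi_1(h)$ and $y'=\xi_2(D-h)$. Then $\mathrm{dist}(x',y)=\mathrm{dist}(x,y')=D-h$. No minimizing geodesic has both the initial velocity of $\xi_1$ and the final velocity of $\xi_2$. Hence $\mathrm{dist}(x',y')=D+ah+o(h)$ for some $a>-2$.

Take $h=n^{-1/(4d)}$, $\mu=\delta_x-\delta_{x'}$ and $\nu=\delta_y-\delta_{y'}$. Write $\phi(t)=e^{-\lambda t^q}$. Uniformly for $1\le\lambda\le\log n$, we have $\lambda h\to0$ and
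$$Q(\mu)=Q(\nu)\le2\lambda h^q,\qquad |Q(\mu,\nu)|=|\phi'(D)|\,h\,(2+a+o(1))\ge c\lambda he^{-\lambda D^q}.$$

With probability at least $1-4e^{-c\sqrt n}$, each of the four points has a sample point within distance $h^2$. Moving the four points to these sample points changes each energy by $O(\lambda h^2)$. If $K_{\lambda,q}$ is positive semidefinite, Lemma 3 therefore gives
$$e^{-\lambda D^q}\le Ch^{q-1}.$$
This is false for $1\le\lambda\le c\log n$ and large $n$. For $\lambda<1$, apply Lemma 3 to pass to an integer multiple in $[1,2]$. ∎

### A.6 Proof of Theorem 10

Take a flat torus of side $1000$, and let $P$ be normalized Lebesgue measure. Let $\phi:\mathbb R^d\to[0,1]$ be smooth, supported in the unit ball, and equal to $1$ on the ball of radius $1/2$. For $j\ge1$, put
$$t_j=2^{-j},\qquad z_j=100t_je_1,\qquad a_j=a2^{-j^2},$$
where $a>0$ is a small absolute constant. Define the length element
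$$\Big(1-\sum_{j\ge1}a_j\,\phi\big((x-z_j)/t_j\big)\Big)|dx| .$$
The perturbations have disjoint supports, and $a_jt_j^{-k}\to0$ for every $k$. The metric is therefore smooth, and $P$ has a smooth positive density with respect to its volume.

Fix $j$, and rescale so that $z_j=0$ and $t_j=1$. The bandwidth parameter becomes $\lambda'=\lambda t_j^2$. The ball of radius $40$ meets no other perturbation. Take cubes $V_0,V_1,U$ of diameter $1/10$, centred at $-5e_1$, $5e_1$ and $5e_1+5e_2$ respectively.

A segment from $U$ to $V_0\cup V_1\cup U$ stays at distance at least $2$ from the origin. Any path with the same endpoints that meets a perturbation has greater Euclidean length, by at least an absolute constant. For small $a$, all these distances are therefore exactly Euclidean. In contrast, the segment from $y\in V_0$ to $x\in V_1$ crosses the perturbation, and
$$\mathrm{dist}(x,y)\le|x-y|-a_j/2 .$$

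By Lemma 12, except with probability $C\exp(-cnt_j^d)$, the sample is $m$-norming for all three cubes, with $m=\lfloor ct_jn^{1/d}\rfloor$. Pick sample points $y\in V_0$ and $x\in V_1$. Choose $R_0=R_0(d)$ with $V_1\subset U[R_0]$, and put $A=A_{R_0}$. By (11), there is a measure $\mu=\delta_x-\mu'$ that annihilates $\mathcal P_m$, with $\mu'$ supported on the sample points in $U$ and $\|\mu\|\le2A^m$.

The Euclidean Gaussian is entire. Apply Taylor approximation on the real part of $U[R_0]$, with $R=4A^2$. For $|w|\le10$ this gives
$$\Big|\int e^{-\lambda'|z-w|^2}d\mu(z)\Big|\le2e^{C\lambda'}(4A)^{-m}.$$
All distances within the support of $\mu$ are Euclidean, so $Q(\mu)\le4e^{C\lambda'}4^{-m}$. In $Q(\mu,\delta_y)$, only the pair $(x,y)$ has a non-Euclidean distance. For $\lambda'\ge1$, it follows that
$$Q(\mu,\delta_y)\ge a_je^{-C\lambda'}-2e^{C\lambda'}4^{-m}.$$
By Lemma 3, positive semidefiniteness at $\lambda'\ge1$ therefore implies
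$$a_j\le e^{C\lambda'}2^{-m}. \tag{15}$$

For large $n$, choose $j$ with $t_j$ within a factor $2$ of $C_1n^{-1/d}\log^2n$. Then $j\le\log_2n$. For a large enough constant $C_1$, we have $a_j\ge2^{-m/2}$ and $m\asymp\log^2n$. Inequality (15) is then false for $1\le\lambda'\le cm$, and Lemma 3 excludes $\lambda'<1$ as well. The matrix thus has a negative eigenvalue whenever
$$0<\lambda\le cm/t_j^2\asymp n^{2/d}/\log^2n .$$
The failure probability is at most $C\exp(-c\log^{2d}n)\le C/n$. ∎
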